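\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\he}{\widehat e}
\newcommand{\hC}{\widehat C}
\newcommand{\cE}{\mathcal{E}}

\title{A fit-free cycle test for a planted community\\ in a background of any rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a rank-one random graph, two disjoint triangles are exactly as likely as a hexagon. Yuan and Wen used this to test for a planted community without estimating the node weights. We ask whether a background of higher rank can be cancelled in the same way, and at what cost in power. For every $k$ we find the unique smallest combination of cycle counts whose mean is zero in all models of rank $k$. A ratio of such combinations, computable by matrix multiplication, is asymptotically equivalent to the signed cycle count of an oracle who knows the edge probabilities. The resulting test fits no model, has a standard normal null limit, and allows $k$ to grow polynomially with the graph size. For a random dot product graph of fixed rank with vanishing edge probabilities, it needs only $\lambda_k^2/\lambda_1\to\infty$. Against a weak degree-matched community, below the Kesten--Stigum threshold, combining several cycle lengths gives power arbitrarily close to that of the best test that knows the background.
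\end{abstract}

\section{Introduction}

A network on $n$ nodes is often modelled by joining each pair $i,j$ independently with some probability $P_{ij}$. A planted community is a set of nodes inside which these probabilities have been raised. Its presence can only be judged against a background, which says what $P$ would be without it. Yuan and Wen \cite{YW21} take a background of rank one, $P_{ij}=pW_iW_j$, and compare the squared triangle density with the hexagon density. The unknown weights cancel, because a hexagon and two disjoint triangles on the same six nodes have the same probability. However, a network with two ordinary communities already violates this identity. A rejection on such a network says nothing about a further dense subgraph. This raises two questions. Can a background of any rank be cancelled by counting cycles? If so, how much power is lost in comparison with knowing the background?

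For a rank-one null, other subgraph tests are given in \cite{GL17,JKL18,JKL21,JKTZ23}, and a scan test in \cite{BCHV21}. For higher rank, the closest work is that of Jin, Ke, Tang and Wang \cite{JKTW25}. They prove that signed cycle counts of $A-P$, where $A$ is the adjacency matrix, are asymptotically normal when $P$ is known. They obtain usable tests for the block-model family by estimating memberships and refitting, and they describe an obstacle to inserting a general spectral estimate of $P$. The test of Han, Yang and Fan \cite{HYF} applies to general low-rank matrices, but assumes fixed rank, separated eigenvalues, eigenvector entries of order at most $n^{-1/2}$, and polynomially growing signal. Wu et al.\ \cite{WDZLT26} give a model-free spectral test that allows sparsity and growing rank. Under sparsity and delocalization conditions, the non-backtracking matrix reveals the eigenvalues of $P$ above the Kesten--Stigum threshold $\sqrt{\lambda_1}$, while those below it produce no outlier \cite{SM}. Below the threshold, optimal tests are known for the Erd\H{o}s--R\'enyi null \cite{BM17}. We know of no such result for an unknown background of rank $k\ge2$.

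In this paper, we show that the triangle--hexagon identity is the first of a family with one member for each rank. The corresponding statistic reproduces the oracle signed cycle count without estimating $P$, with an error bound whose constant does not depend on $k$ or $n$. We deduce its null distribution and its power. Finally, we show that for a weak degree-matched community, not knowing the background costs no power asymptotically.

\section{The Model and Main Results}

Let $P$ be a symmetric $n\times n$ matrix with entries in $[0,1]$. The adjacency matrix $A$ is symmetric with zero diagonal, and the $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$, $i<j$, are independent. The eigenvalues of $P$ are ordered as $\lambda_1\ge|\lambda_2|\ge\dots\ge|\lambda_n|$, and $p_{\max}=\max_{i,j}P_{ij}$. For a given $k\ge1$, we test
\[
H_0:\ \rank P=k,\qquad H_1:\ \rank P>k.
\]
Both $P$ and $k$ may depend on $n$. The alternative of main interest is a community planted in a background $P^0$ of rank $k$:
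\begin{equation}\label{planted}
P_{ij}=P^0_{ij}\Big(1+\frac{a-b}{b}Z_iZ_j\Big),\qquad Z_i\ \text{i.i.d. Bernoulli}(r),\quad a>b.
\end{equation}
The model of \cite{YW21} is the case $P^0_{ij}=bW_iW_j/n$.

Fix a cycle length $\ell\ge3$. \emph{Throughout, we assume that $\ell$ is even or that $P$ is positive semidefinite}, so that all $\lambda_j^\ell\ge0$. The choice $\ell=4$ is always allowed.

Give the nodes independent uniform colours $c_i\in\mathbb Z_\ell$. Let $V_s$ be the set of nodes of colour $s$, and let $D_s=\ell\,\diag(1\{c_i=s\})$. Write $\wedge^mM$ for the matrix of $m\times m$ minors of $M$. Its trace is the $m$-th elementary symmetric function of the eigenvalues of $M$. Define
\begin{equation}\label{em}
\he_m(c)=\tr\wedge^m(D_1AD_2A\cdots D_\ell A)
=\ell^{\ell m}\sum_{\substack{I_s\subset V_s\\ |I_s|=m}}\ \prod_{s\in\mathbb Z_\ell}\det A_{I_s,I_{s+1}},
\end{equation}
where the second equality is the Cauchy--Binet formula. Let $\he_m$ be the average of $\he_m(c)$ over $B$ independent colourings, the same ones for all $m$. Here $B\ge1$ may depend on $n$, and $B=\infty$ means the exact average over $c$. Our test statistic is
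\begin{equation}\label{stat}
T_n=\frac{\he_{k+1}}{\he_k\sqrt{\tau\,\he_1}},\qquad \tau=2\ell+\frac{\ell^\ell-2\ell}{B},
\end{equation}
with $T_n=0$ if the denominator vanishes. We reject $H_0$ when $T_n>z_\alpha$, the upper $\alpha$-quantile of $N(0,1)$, where $\alpha<1/2$. By Newton's identities, $T_n$ is a function of the traces of the first $k+1$ powers of $B$ matrices. It therefore takes $O(Bkn^3)$ arithmetic operations.

\begin{Remark}
Several ingredients are borrowed. Random colouring comes from \cite{AYZ95}, and cycles computed by matrix products are used for spectrum estimation in \cite{KV17}. Off-diagonal minors are classical constraints in factor analysis \cite{DSS07}. Ratios of consecutive elementary symmetric functions appear in volume sampling \cite{DRVW06}. Expanding a characteristic polynomial in orthogonal monomials is the method of \cite{BCG22}.
\end{Remark}

\subsection{Rationale of the Test Statistic}

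Consider a disjoint union of cycles of lengths $j_1,\dots,j_t\ge3$. Its density $\hC_{j_1,\dots,j_t}$ is the fraction of injective maps from its vertices to the nodes that send edges to edges. For a permutation $\pi\in S_m$, let $\hC_{\ell\pi}$ be the density whose lengths are $\ell$ times the cycle lengths of $\pi$.

\begin{Proposition}\label{identity}
\begin{enumerate}
\item[(i)] If $B=\infty$ and $n\ge\ell m$, then
\[
\he_m=\frac{n!}{(n-\ell m)!\,m!}\sum_{\pi\in S_m}\operatorname{sgn}(\pi)\,\hC_{\ell\pi}.
\]
\item[(ii)] If $\rank P\le k$, then $\E\he_{k+1}=0$ for every $n$ and $B$.
\item[(iii)] Let $n\ge3(k+1)$. Suppose a linear combination of densities of cycle unions, each on at most $3(k+1)$ vertices, has mean zero whenever $\rank P\le k$. Then it is a multiple of $\he_{k+1}$ with $\ell=3$ and $B=\infty$.
\end{enumerate}
\end{Proposition}

The smallest identities for ranks one and two are thus
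\[
\E\big(\hC_{3,3}-\hC_6\big)=0,\qquad \E\big(\hC_{3,3,3}-3\hC_{3,6}+2\hC_9\big)=0.
\]
For $k=1$, $\ell=3$ and $B=\infty$, the statistic (\ref{stat}) is that of \cite{YW21} with $\hC_3^2$ replaced by $\hC_{3,3}$, up to a factor $1+O(1/n)$.

The target of $\he_m$ is $e_m$, the $m$-th elementary symmetric function of $\lambda_1^\ell,\dots,\lambda_n^\ell$. Put $\theta_m=(e_m/e_{m-1})^{1/\ell}$, where $e_0=1$, and put $\theta_m=0$ if $e_m=0$. Then $\theta_1^\ell=\tr P^\ell$, and $\theta_1\ge\theta_2\ge\cdots$ by Newton's inequalities. Moreover,
\begin{equation}\label{tail}
\frac1m\sum_{j\ge m}\lambda_j^\ell\ \le\ \theta_m^\ell\ \le\ \sum_{j\ge m}\lambda_j^\ell .
\end{equation}
The lower bound follows from $me_m=\sum_{|I|=m-1}\prod_{i\in I}\lambda_i^\ell\sum_{j\notin I}\lambda_j^\ell$. The upper bound holds because every set of $m$ indices contains one that is at least $m$. So $\he_{k+1}/\he_k$ measures the part of the spectrum that rank $k$ leaves unexplained. If $\rank P=k$, then $\theta_{k+1}=0$ and $\theta_k^{-\ell}=\sum_{j\le k}\lambda_j^{-\ell}$.

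\subsection{Main Results}

We write $x\ll y$ for $x=o(y)$, and $x\asymp y$ when $x/y$ is bounded above and below by positive constants. The norm $\|\cdot\|_{L^2}$ is taken over both the graph and the colourings. Let $|P|=(P^2)^{1/2}$, and define the noise level $\nu$ by
\[
g_i=|P|_{ii},\qquad \delta=\sum_{i=1}^n g_i^2,\qquad \nu=\theta_1+\delta .
\]
Let $X=A-\E A$, and let $\Xi$ be the average of $\tr(D_1XD_2X\cdots D_\ell X)$ over the $B$ colourings. For $B=\infty$, this is the oracle signed cycle count $\sum X_{i_1i_2}X_{i_2i_3}\cdots X_{i_\ell i_1}$, summed over distinct indices.

\begin{Theorem}\label{oracle}
There is a constant $C$ depending only on $\ell$ such that, for all $n,k,B$ and all $P$ with $\theta_k^2\ge4\ell\nu>0$,
\begin{align}
\Big\|\frac{\he_k}{e_k}-1\Big\|_{L^2}&\le C\frac{\sqrt\nu}{\theta_k},\label{den}\\
\Big\|\frac{\he_{k+1}}{e_k}-\theta_{k+1}^\ell-\Xi\Big\|_{L^2}&\le C\,\theta_1^{\ell/2}\frac{\sqrt\nu}{\theta_k}+C\sqrt\delta\,\big(\theta_{k+1}+\sqrt\nu\big)^{\ell-1}.\label{num}
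\end{align}
If $\rank P=k$, the last term of (\ref{num}) can be omitted.
\end{Theorem}

The natural scale of $\Xi$ is $\theta_1^{\ell/2}$. Under $H_0$, the observable ratio $\he_{k+1}/\he_k$ therefore equals $\Xi$ up to a negligible error whenever $\nu\ll\theta_k^2$.

\begin{Theorem}\label{null}
Suppose $\rank P=k$ and $\nu\ll\theta_k^2$. Then $\limsup\mathbb P(T_n>z_\alpha)\le\alpha$. If also $p_{\max}\to0$, then $T_n\to N(0,1)$ in law.
\end{Theorem}

The next result puts no bound on the rank of $P$.

\begin{Theorem}\label{power}
Suppose $\nu\ll\theta_k^2$, and let $\Lambda_n=\theta_{k+1}^\ell/\sqrt{\tau\theta_1^\ell}$.
\begin{enumerate}
\item[(i)] If $\nu\ll\theta_{k+1}^2$, then $\Lambda_n\to\infty$ and $T_n/\Lambda_n\to1$ in probability. In particular, the power tends to one.
\item[(ii)] If $\Lambda_n=O(1)$, $\delta\ll\theta_1$ and $p_{\max}\to0$, then $T_n-\Lambda_n\to N(0,1)$ in law.
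\end{enumerate}
\end{Theorem}

By (\ref{tail}), the power depends on the whole tail $\sum_{j>k}\lambda_j^\ell$. No single eigenvalue in the tail has to exceed $\sqrt{\lambda_1}$.

We now compare with tests that know the background. In model (\ref{planted}), the community raises the degrees of its members, and such tests could read it off the degrees. As in \cite{JKTZ23}, we remove this effect by rescaling the node weights. Fix $r\in(0,1/2]$, and consider the alternative
\begin{equation}\label{matched}
P_{ij}=P^0_{ij}(1+\gamma\xi_i\xi_j),\qquad \xi_i=\frac{Z_i-r}{\sqrt{r(1-r)}},\qquad \gamma>0.
\end{equation}
For small $\gamma$, this is (\ref{planted}) for a suitable $a/b>1$, with row and column $i$ multiplied by a factor depending only on $Z_i$. Let $\sigma_r^2\ge1$ be the least constant such that $\E e^{t\xi_1\xi_2}\le e^{\sigma_r^2t^2/2}$ for all real $t$. In particular, $\sigma_{1/2}=1$. For a fixed $M\ge3$, combine the lengths $3,\dots,M$, indicated by a superscript:
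\[
T_n^*=\Big(\sum_{\ell=3}^M\frac{\gamma^{2\ell}}{2\ell}\,\he_1^{(\ell)}\Big)^{-1/2}\ \sum_{\ell=3}^M\frac{\gamma^\ell}{2\ell}\,\frac{\he^{(\ell)}_{k+1}}{\he^{(\ell)}_k}.
\]
This statistic uses $k$ and $\gamma$, but neither $P^0$ nor $r$.

\begin{Theorem}\label{optimal}
Let $P^0$ be positive semidefinite of fixed rank $k$, with eigenvalues $\lambda_j^0$. Suppose that $\max_iP^0_{ii}\to0$, $\lambda_1^0\ll(\lambda_k^0)^2$ and $B\to\infty$. Suppose also that $\gamma^2\lambda_j^0\to\beta_j$ for $j\le k$, with $\beta_1\in(0,\infty)$. Put
\[
v_M=\sum_{\ell=3}^M\frac1{2\ell}\sum_{j=1}^k\beta_j^\ell .
\]
\begin{enumerate}
\item[(i)] $T_n^*\to N(0,1)$ under $P=P^0$, and $T_n^*\to N(\sqrt{v_M},1)$ under (\ref{matched}).
\item[(ii)] If $\beta_1\sigma_r^2<1$, then $v_\infty<\infty$. Every test of asymptotic level $\alpha$ under $P^0$, even one that depends on $P^0$, $r$ and $\gamma$, has asymptotic power at most $\Phi(\sqrt{v_\infty}-z_\alpha)$ against (\ref{matched}). Here $\Phi$ is the standard normal distribution function.
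\end{enumerate}
\end{Theorem}

The power of $T_n^*$ tends to $\Phi(\sqrt{v_M}-z_\alpha)$, which approaches the bound in (ii) geometrically in $M$. In this model $\lambda_{k+1}^2/\lambda_1\to\beta_1$, so (ii) concerns communities below the Kesten--Stigum threshold. For $r=1/2$, it covers that entire range.

\begin{Remark}
All results require the $k$ background eigenvalues to lie well above the noise. We claim optimality only in model (\ref{matched}), under the stated condition on $\beta_1$. We report no simulations.
\end{Remark}

\subsection{Examples}

\paragraph{Fixed rank.} Let $\rank P=k$, and let $h_i$ be the diagonal entries of the projection onto the range of $P$. Then $\sum_ih_i=k$, and $g_i^2\le h_i(P^2)_{ii}$ by Cauchy--Schwarz. Hence $\delta\le k\max_i\sum_jP_{ij}^2$. The maximum is $O(\lambda_1)$ in each of the following cases:
\begin{itemize}
\item $P$ is positive semidefinite, since then $(P^2)_{ii}\le\lambda_1P_{ii}$;
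\item $P_{ij}\le CW_iW_j$ with bounded $W_i$ and $\lambda_1\asymp\|W\|_2^2$, as in the usual degree-corrected mixed membership models.
\end{itemize}
In these cases, for fixed $k$, the condition $\nu\ll\theta_k^2$ says exactly that $\lambda_k^2/\lambda_1\to\infty$. No logarithmic factor, eigenvalue separation or pure node is needed. For $P=pWW^\top$, the normal limit holds as soon as $p\|W\|_2^2\to\infty$ and $p\max_iW_i^2\to0$. The moment conditions and the restriction $np\ll\sqrt n$ of \cite{YW21} are not needed for our statistic.

\paragraph{Growing rank.} Take $k$ equal blocks, with all nonzero eigenvalues of order $d$ in absolute value. Then $\theta_1\asymp dk^{1/\ell}$, $\theta_k\asymp dk^{-1/\ell}$, $\delta\asymp d^2k^2/n$ and $p_{\max}=O(dk/n)$. With $\ell=4$, the null limit is standard normal if $k\ll n^{2/5}$ and $k^{3/4}\ll d\ll n/k$. Under the same conditions, the power against $k+1$ such blocks tends to one.

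\paragraph{A planted community.} For model (\ref{planted}) we obtain the following.

\begin{Corollary}\label{cor}
Let $P^0$ be positive semidefinite of fixed rank $k$, with $\lambda_1^0\ll(\lambda_k^0)^2$. Suppose $a\asymp b$ and $r\le1/2$. Then the power of $T_n$ against (\ref{planted}) tends to one if
\[
r^2\Big(\frac{a-b}{b}\Big)^2\lambda_1^0\to\infty.
\]
\end{Corollary}

For $k=1$, this is the condition reached in the proof of the power theorem of \cite{YW21}. The same condition thus suffices in every such background.

\section{Proof of Main Results}

\subsection{Proof of Proposition \ref{identity}}

(i) Averaging (\ref{em}) over $c$ gives the sum of $\prod_s\det A_{I_s,I_{s+1}}$ over pairwise disjoint $m$-sets. The product does not depend on the order in which $I_s$ is listed, because $I_s$ indexes the rows of one determinant and the columns of another. So we may sum over all orders and divide by $(m!)^\ell$. Expand the determinants with permutations $\pi_1,\dots,\pi_\ell$, and let $\pi$ be their composition. The resulting monomial has sign $\operatorname{sgn}(\pi)$. It is the indicator of a union of cycles whose lengths are $\ell$ times those of $\pi$. Each $\pi$ arises $(m!)^{\ell-1}$ times, which gives (i).

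(ii) Since $\ell\ge3$, the entries of the $\ell$ determinants in (\ref{em}) are distinct edge variables. The mean given $c$ is therefore obtained by replacing $A$ with $P$. All minors of $P$ of order $k+1$ vanish.

(iii) The only admissible union with more than $k$ cycles consists of $k+1$ triangles. Subtract a multiple of $\he_{k+1}$ to remove this term. Give the nodes independent uniform types in $\{1,\dots,k\}$, and fix $x\in[0,1]^k$. Let $P_{ij}=x_q$ if $i$ and $j$ both have type $q$, and $P_{ij}=0$ otherwise. Then $\rank P\le k$, and averaging also over the types gives
\[
\E\hC_{j_1,\dots,j_t}=k^{-(j_1+\dots+j_t)}\prod_{i=1}^t\big(x_1^{j_i}+\dots+x_k^{j_i}\big).
\]
The remaining combination of these polynomials vanishes identically. If it has a nonzero term, choose one with the largest number $t\le k$ of cycles. Its monomial $x_1^{j_1}\cdots x_t^{j_t}$ occurs in no other term, a contradiction. \qed

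\subsection{Proof of Theorem \ref{oracle}}

By the triangle inequality, it suffices to treat one colouring. Constants $C$ depend only on $\ell$.

Let $G=|P|$, and let $y_1,\dots,y_n$ be the columns of $G^{1/2}$. Choose a symmetric orthogonal matrix $J$ that commutes with $G$ and satisfies $GJ=P$. Then
\[
P_{ij}=y_i^\top Jy_j,\qquad |y_i|^2=g_i,\qquad \sum_iy_iy_i^\top=G.
\]
For a list $I$ of nodes, write $y_I=\bigwedge_{i\in I}y_i$, so that $\det P_{I,I'}=y_I^\top(\wedge^{|I|}J)y_{I'}$. Let $\cE_K$ be the map $w\mapsto y_K\wedge w$ between exterior powers. Its operator norm is at most $\prod_{i\in K}\sqrt{g_i}$. For real weights $d(i)$, the Cauchy--Binet formula gives
\begin{equation}\label{cb}
\wedge^m\Big(\sum_id(i)y_iy_i^\top\Big)=\sum_{|I|=m}\Big(\prod_{i\in I}d(i)\Big)y_Iy_I^\top .
\end{equation}
Let $\|\cdot\|_\ell$ be the Schatten $\ell$-norm. We use $\|\wedge^jG\|_\ell^\ell=e_j$ and H\"older's inequality $|\tr(M_1\cdots M_\ell)|\le\prod_s\|M_s\|_\ell$.

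For $u>0$, put $L_m(u)=\max_{0\le j\le m}e_ju^{\ell(m-j)}$. Since $\theta_j$ is nonincreasing,
\begin{equation}\label{Lm}
L_m(\theta_m)=e_m,\qquad L_{k+1}(u)=e_ku^\ell\quad\text{for }\theta_{k+1}\le u\le\theta_k .
\end{equation}
The first lemma controls the randomness of the colouring.

\begin{Lemma}\label{colour}
Let the random vectors $(d_1(i),\dots,d_\ell(i))\in[0,\ell]^\ell$ be independent over $i$. Suppose $\E d_s(i)=1$ for all $s$ and all $i$ outside a fixed set $V_0$ of size at most $\ell$. Let $G_s=\sum_id_s(i)y_iy_i^\top$, and let $O$ be a fixed orthogonal matrix. If $u^2\ge\delta$, then
\[
\Big\|\tr\prod_{s=1}^\ell\wedge^m(G_sO)-\tr\wedge^m\big((GO)^\ell\big)\Big\|_{L^2}\le CL_m(u)\frac{\sqrt\delta}{u}.
\]
\end{Lemma}

\begin{proof}
Write $d_s(i)=1+\zeta_s(i)$, so $|\zeta_s(i)|\le\ell$. Expanding (\ref{cb}) gives
\[
\wedge^mG_s=\sum_{|K|\le m}\Big(\prod_{i\in K}\zeta_s(i)\Big)\cE_K(\wedge^{m-|K|}G)\cE_K^\top .
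\]
The first trace in the lemma thus becomes a sum over $(K_1,\dots,K_\ell)$. The term with all $K_s$ empty is the second trace. Since $e_{m-j}\le L_m(u)u^{-\ell j}$, H\"older's inequality bounds the coefficient of $\prod_s\prod_{i\in K_s}\zeta_s(i)$ in absolute value by $L_m(u)\prod_s\prod_{i\in K_s}(g_i/u)$.

Put $\omega_i=\ell g_i/u$, so $\|\omega\|_2\le\ell$. The square of the difference of the two traces is a sum over $2\ell$ sets of total size at least two. A term has mean zero if some $i\notin V_0$ lies in exactly one of these sets. The second moment is therefore at most $L_m(u)^2$ times the sum of the monomials of degree at least two in
\[
\prod_{i\notin V_0}\big\{(1+\omega_i)^{2\ell}-2\ell\omega_i\big\}\prod_{i\in V_0}(1+\omega_i)^{2\ell}.
\]
The first product has no linear term and is at most $\exp(C\|\omega\|_2^2)$. The second is a polynomial of bounded degree in at most $\ell$ variables. So the sum is at most $C\|\omega\|_2^2=C\ell^2\delta/u^2$.
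\end{proof}

We next expand in the edge noise $X$. A \emph{pattern} $F$ is a node-disjoint union of directed cycles and directed paths, each path having at least one edge. Its nodes carry labels in $\mathbb Z_\ell$ that increase by one along every edge. Let $|F|$, $p(F)$ and $v(F)=|F|+p(F)$ be its numbers of edges, paths and nodes. Let $S_{ij}=\E X_{ij}^2\le P_{ij}$. Write $X_F$ and $S_F$ for products over the edges of $F$, and $g_F$ for the product of $g_i$ over both ends of all its paths. Set
\[
\chi_F=\ell^{v(F)}1\{c\text{ agrees with the labels of }F\}.
\]

\begin{Lemma}\label{expand}
We have $\he_m(c)=\sum_F\chi_F\kappa_FX_F$, where $\kappa_F$ depends only on the colours outside $F$. Let $G_s^F=\ell\sum_{i\in V_s,\,i\notin F}y_iy_i^\top$. The following hold.
\begin{enumerate}
\item[(a)] If $F$ is empty, then $\kappa_F=\tr\prod_s\wedge^m(G^F_sJ)$. If $F$ is one $\ell$-cycle, then $\kappa_F=\tr\prod_s\wedge^{m-1}(G_s^FJ)$.
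\item[(b)] If $\rank P<m$ and $|F|<\ell$, then $\kappa_F=0$.
\item[(c)] If $u^2\ge\delta$, then $\E\kappa_F^2\le CL_m(u)^2g_Fu^{-2v(F)}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
In (\ref{em}), write $A_{I_s,I_{s+1}}=P_{I_s,I_{s+1}}+X_{I_s,I_{s+1}}$. Expand each determinant by choosing entries of $X$ in distinct rows and columns, multiplied by the complementary minor of $P$. Every node has at most one chosen edge entering it and one leaving it, so the chosen entries form a pattern $F$.

Let $N_s$ be the nodes of $F$ with label $s$. Among them, let $U_s$ be the first nodes of paths and $U_s'$ the last nodes of paths. If some $|N_s|>m$, then $F$ does not occur, and we set $\kappa_F=0$. Otherwise $I_s=N_s\cup H_s$, where $H_s\subset V_s$ avoids $F$. The complementary minor in the $s$-th determinant is
\[
\det P_{U'_s\cup H_s,\;U_{s+1}\cup H_{s+1}}=(y_{U_s'}\wedge y_{H_s})^\top(\wedge J)\,(y_{U_{s+1}}\wedge y_{H_{s+1}}),
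\]
where $\wedge J$ is the exterior power of the appropriate order. List each $I_s$ with $N_s$ first. The sign of the term then depends only on $F$. Summing over the $H_s$ with weights $\ell^{|H_s|}$ and using (\ref{cb}), we get
\begin{equation}\label{kappa}
\kappa_F=\pm\tr\prod_{s=1}^\ell\Big[\cE_{U_s}\big(\wedge^{m-|N_s|}G_s^F\big)\cE_{U_s'}^\top(\wedge J)\Big].
\end{equation}
For one $\ell$-cycle, each chosen entry is in position $(1,1)$, so the sign is $+$. This proves (a). If $|F|<\ell$, some determinant has no chosen entry and leaves a minor of $P$ of order $m$. This proves (b).

For (c), let $G_s=G_s^\emptyset$. We have $0\preceq G_s^F\preceq G_s$, so the ordered eigenvalues of $G_s^F$ are at most those of $G_s$. By (\ref{kappa}) and H\"older's inequality,
\[
|\kappa_F|\le\sqrt{g_F}\,\prod_s\|\wedge^{m-|N_s|}G_s\|_\ell .
\]
Apply Lemma \ref{colour} with $O=I$ and with all $\ell$ matrices equal to $G_s$. For $j\le m$, this gives
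\[
\E\|\wedge^jG_s\|_\ell^{2\ell}\le CL_j(u)^2\le CL_m(u)^2u^{-2\ell(m-j)}.
\]
H\"older's inequality for expectations, with $\sum_s|N_s|=v(F)$, now gives (c).
\end{proof}

It remains to sum over patterns. Since $0\le S\le P$ entrywise, $\|S\|\le\lambda_1\le\theta_1$, and $\tr S^j\le\tr P^j\le\theta_1^j$ for $j\ge\ell$. The sum of $g_FS_F$ over single cycles of length $j$ is at most $(\ell/j)\tr S^j\le\theta_1^j$. The sum over single paths of length $j$ is at most $\ell\,g^\top S^jg\le\ell\delta\theta_1^j$. A pattern is a set of such components, so
\begin{equation}\label{count}
\sum_F(2\theta_1)^{-|F|}\delta^{-p(F)}g_FS_F\le\exp\Big((1+\ell)\sum_{j\ge1}2^{-j}\Big)\le C.
\end{equation}

Given $c$, different patterns with $\chi_F\ne0$ have different undirected edge sets, because $c$ determines both labels and directions. Their monomials $X_F$ are therefore orthogonal. Also, $\chi_F$ is independent of $\kappa_F$, and $\E\chi_F^2=\ell^{v(F)}$. Let $u^2\ge4\ell\nu$, and put $x=2\ell\theta_1/u^2$ and $y=\ell\delta/u^2$, so that $x,y\le1/2$. For any set $\mathcal R$ of pairs of nonnegative integers, Lemma \ref{expand}(c) and (\ref{count}) yield
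\begin{equation}\label{master}
\E\Big(\sum_{F:\,(|F|,p(F))\in\mathcal R}\chi_F\kappa_FX_F\Big)^2\le CL_m(u)^2\sum_{(j,p)\in\mathcal R}x^jy^p .
\end{equation}

\emph{Proof of (\ref{den}).} Take $m=k$ and $u=\theta_k$, so $L_k(u)=e_k$. Lemma \ref{colour} with $O=J$ gives $\|\kappa_\emptyset-e_k\|_{L^2}\le Ce_k\sqrt\delta/\theta_k$. By (\ref{master}), the nonempty patterns contribute at most $Ce_k\sqrt x$ in $L^2$. This proves (\ref{den}).

\emph{Proof of (\ref{num}).} Take $m=k+1$, and split the patterns into three groups.

The first group consists of the single $\ell$-cycles, for which $\sum\chi_FX_F=\Xi$. Apply Lemma \ref{colour} at order $k$, with $u=\theta_k$ and with $V_0$ the node set of $F$. It gives $\|\kappa_F-e_k\|_{L^2}\le Ce_k\sqrt\delta/\theta_k$. By orthogonality, this group differs from $e_k\Xi$ by at most $Ce_k\theta_1^{\ell/2}\sqrt\delta/\theta_k$ in $L^2$.

The second group consists of all other patterns with $|F|\ge\ell$. Take $u=\theta_k$. By (\ref{Lm}) and (\ref{master}), its second moment is at most
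\[
Ce_k^2\theta_k^{2\ell}x^\ell(x+y)\le Ce_k^2\theta_1^\ell\,\nu/\theta_k^2 .
\]

The third group consists of the patterns with $|F|<\ell$. If $\rank P=k$, it vanishes by Lemma \ref{expand}(b), and $\theta_{k+1}=0$. This proves the last assertion of the theorem. In general, take $u^2=\max(\theta_{k+1}^2,4\ell\nu)\le\theta_k^2$, so $L_{k+1}(u)=e_ku^\ell$. Lemma \ref{colour} gives $\|\kappa_\emptyset-e_{k+1}\|_{L^2}\le Ce_ku^{\ell-1}\sqrt\delta$. Every other pattern in this group contains a path. By (\ref{master}), these contribute at most $Ce_ku^\ell\sqrt y\le Ce_ku^{\ell-1}\sqrt\delta$. Since $e_{k+1}=e_k\theta_{k+1}^\ell$, the three groups together give (\ref{num}). \qed

\subsection{Proof of Theorems \ref{null} and \ref{power}}

We need a central limit theorem for the oracle statistic. Related results for one length and $B=\infty$ are in \cite{JKTW25}.

\begin{Lemma}\label{clt}
Fix a finite set of lengths, each even unless $P$ is positive semidefinite. Suppose there is $\theta\to\infty$ with $\delta\ll\theta^2$ and $\tr P^\ell\asymp\theta^\ell$ for each of these lengths. Then every subsequential limit law of the vector $\big(\Xi^{(\ell)}/\sqrt{\tau^{(\ell)}\tr P^\ell}\big)_\ell$ has independent centred normal coordinates with variances at most one. If $p_{\max}\to0$, the variances equal one.
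\end{Lemma}

\begin{proof}
We have $\lambda_1=O(\theta)$. Since $(P^j)_{ii'}=y_i^\top JP^{j-1}y_{i'}$ for $j\ge1$,
\begin{equation}\label{ear}
(P^j)_{ii'}\le\lambda_1^{j-1}\sqrt{g_ig_{i'}}\le\lambda_1^{j-1}\sqrt\delta=o(\theta^j).
\end{equation}
Write $\Xi^{(\ell)}=\sum_Kw(K)X_K$, summed over the undirected $\ell$-cycles $K$ of the complete graph. One colouring gives $K$ the weight $\ell^\ell$ with probability $2\ell/\ell^\ell$, and the weight zero otherwise. Hence $0\le w(K)\le\ell^\ell$ and $\E w(K)^2=2\ell\tau$.

\emph{Variance.} Given the colourings, different lengths are uncorrelated, and the variance of $\Xi^{(\ell)}$ is $\sum_Kw(K)^2S_K$. Its mean is $\tau$ times the $S$-weight of the closed $\ell$-walks with distinct nodes. This is at most $\tau\tr P^\ell$. By (\ref{ear}), the closed walks with a repeated node have $P$-weight at most
\[
C\sum_{j=1}^{\ell-1}\sum_i(P^j)_{ii}(P^{\ell-j})_{ii}\le C\delta\lambda_1^{\ell-2}=o(\theta^\ell).
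\]
So the mean is $(1+o(1))\tau\tr P^\ell$ if $p_{\max}\to0$. Node-disjoint cycles have independent weights. The variance of $\sum_Kw(K)^2S_K$ is therefore at most $C\sum_i(P^\ell)_{ii}^2\le C\delta\lambda_1^{2\ell-2}=o(\theta^{2\ell})$.

\emph{Higher cumulants.} Fix $q\ge3$ and cycles $K_1,\dots,K_q$ of lengths $\ell_1,\dots,\ell_q$, with union $H$. The joint cumulant of $X_{K_1},\dots,X_{K_q}$ is zero unless the cycles are connected through shared edges and every edge of $H$ lies in at least two of them. In that case $H$ has at most $\frac12\sum_t\ell_t$ edges. Since $|\E X_{ij}^t|\le P_{ij}$ for all $t\ge1$, the cumulant is at most $C_q\prod_{ij\in H}P_{ij}$ in absolute value. There are boundedly many isomorphism types of such tuples, and we sum over each type.

If all the cycles coincide, the sum is $O(\theta^{\ell_1})=o(\theta^{q\ell_1/2})$. Otherwise, order the cycles so that each after the first shares an edge with an earlier one. Then $H$ is built from $K_1$ by adding one or more paths, each with old endpoints and new interior nodes. Sum over the interior nodes in the reverse order of addition. By (\ref{ear}), a path with $j$ edges contributes $o(\theta^j)$. Finally, $K_1$ contributes $O(\theta^{\ell_1})$. In both cases the total is $o(\theta^{\sum_t\ell_t/2})$.

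Thus all conditional cumulants of order at least three of the normalized vector tend to zero, uniformly in the colourings. The method of moments completes the proof.
\end{proof}

Assume $\nu\ll\theta_k^2$. Since $\theta_k\le\theta_1\le\nu$, we have $\theta_1\to\infty$ and $\delta\ll\theta_1^2$. So Lemma \ref{clt} applies with $\theta=\theta_1$. Applying (\ref{den}) at orders $k$ and $1$ shows that $\he_k/e_k\to1$ and $\he_1/\theta_1^\ell\to1$ in probability.

If $\rank P=k$, then (\ref{num}) without its last term gives
\[
T_n=\frac{\Xi}{\sqrt{\tau\tr P^\ell}}+o_p(1).
\]
Together with Lemma \ref{clt}, this proves Theorem \ref{null}.

If $\nu\ll\theta_{k+1}^2$, then (\ref{den}) also applies at order $k+1$, so $T_n/\Lambda_n\to1$ in probability. Moreover, $\Lambda_n\to\infty$ because $\theta_1\ll\theta_{k+1}^2$ and $\tau\le\ell^\ell$. This proves Theorem \ref{power}(i).

Under the conditions of Theorem \ref{power}(ii), we have $\theta_{k+1}+\sqrt\nu=O(\sqrt{\theta_1})$ and $\sqrt\delta=o(\sqrt{\theta_1})$. The right side of (\ref{num}) is then $o(\theta_1^{\ell/2})$, and
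\begin{equation}\label{local}
\he_{k+1}/\he_k=\theta_{k+1}^\ell+\Xi+o_p(\theta_1^{\ell/2}).
\end{equation}
Lemma \ref{clt} finishes the proof. \qed

\subsection{Proof of Corollary \ref{cor} and Theorem \ref{optimal}}

We first find the spectrum of the planted models.

\begin{Lemma}\label{spec}
Let $P^0$ be positive semidefinite of fixed rank $k$, with entries in $[0,1]$. Suppose $r\le1/2$ and $r\lambda_k^0\to\infty$. Let $P_{ij}=P^0_{ij}K_{Z_iZ_j}$, where $K$ is a positive definite matrix indexed by $\{0,1\}$. Let $\mu_1\ge\mu_2$ be the eigenvalues of $K\diag(1-r,r)$. Then $P$ is positive semidefinite of rank at most $2k$, and its $2k$ leading eigenvalues are $(1+o_p(1))\mu_t\lambda_j^0$ for $t\le2$, $j\le k$.
\end{Lemma}

\begin{proof}
Write $P^0=Q\Delta Q^\top$ with $Q^\top Q=I_k$ and $\Delta=\diag(\lambda_1^0,\dots,\lambda_k^0)$. Put $D=\diag(Z)$ and $R=\diag(1-r,r)$. Then
\[
P=\widetilde Q\,\big(R^{1/2}KR^{1/2}\otimes\Delta\big)\,\widetilde Q^\top,\qquad
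\widetilde Q=\Big[\frac{(I-D)Q}{\sqrt{1-r}},\ \frac{DQ}{\sqrt r}\Big].
\]
The squared row norms $h_i$ of $Q$ satisfy $h_i\le P^0_{ii}/\lambda_k^0\le1/\lambda_k^0$. Therefore
\[
\E\|Q^\top DQ-rI\|_F^2\le r\sum_ih_i^2\le rk/\lambda_k^0=o(r^2),
\]
and $\widetilde Q^\top\widetilde Q=I+o_p(1)$. By the min--max principle, the ordered eigenvalues of $P$ agree with those of the middle factor up to factors $1+o_p(1)$.
\end{proof}

\emph{Proof of Corollary \ref{cor}.} Put $\varepsilon=(a-b)/b=O(1)$ and $K_{zz'}=1+\varepsilon zz'$. The hypotheses give $r\gg(\lambda_1^0)^{-1/2}\gg1/\lambda_k^0$, so Lemma \ref{spec} applies. Here $\mu_1+\mu_2=1+\varepsilon r$ and $\mu_1\mu_2=\varepsilon r(1-r)$, so $\mu_1\asymp1$ and $\mu_2\asymp\varepsilon r$. With probability tending to one, $\lambda_1\asymp\lambda_1^0$ and
\[
\lambda_{k+1}\ge\tfrac12\min(\mu_1\lambda_k^0,\ \mu_2\lambda_1^0)\gg\sqrt{\lambda_1}.
\]
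Also $\delta\le\tr P\le2k\lambda_1$, so $\nu=O(\lambda_1)$. By (\ref{tail}), Theorem \ref{power}(i) applies conditionally on $Z$. \qed

\medskip
\emph{Proof of Theorem \ref{optimal}(i).} The hypotheses imply $\lambda_k^0\to\infty$ and $\gamma\to0$. Under (\ref{matched}), Lemma \ref{spec} applies with $\mu_1=1$ and $\mu_2=\gamma$. Since $\gamma\lambda_1^0=O(\sqrt{\lambda_1^0})\ll\lambda_k^0$, the leading $k$ eigenvalues of $P$ dominate the others. For each length $\ell$, it follows that
\[
\theta_1^\ell=(1+o_p(1))\tr(P^0)^\ell,\qquad \theta_{k+1}^\ell=(1+o_p(1))\gamma^\ell\tr(P^0)^\ell,
\]
and $\theta_k\asymp\lambda_k^0$ with probability tending to one. Under both hypotheses, $p_{\max}\to0$ and $\delta\le p_{\max}\tr P\ll\lambda_1$. So (\ref{local}) holds for every length, conditionally on $Z$, with $\theta_{k+1}=0$ under $P^0$. Lemma \ref{clt} applies jointly to all lengths with $\theta=\lambda_1^0$, and $\tau^{(\ell)}\to2\ell$.

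The first sum in $T_n^*$ therefore tends to $v_M$ in probability. The second equals
\[
\sum_{\ell=3}^M\frac{\gamma^\ell}{2\ell}\,\Xi^{(\ell)}+o_p(1)
\]
under $P^0$, and has the additional term $v_M$ under (\ref{matched}). The displayed sum tends in law to $N(0,v_M)$. This proves (i).

\medskip
\emph{Proof of Theorem \ref{optimal}(ii).} We use the small subgraph conditioning method of \cite{J95}, as in \cite{BM17}. Let $\E_0$ and $\E_1$ be expectations under $P^0$ and under (\ref{matched}), the latter averaged over $Z$. Let $R_n$ be their likelihood ratio. The colourings are independent of the data and do not affect $R_n$. Put $\eta_i=\xi_i\xi_i'$, where $\xi'$ is an independent copy of $\xi$, and put $\Gamma_{ij}=\gamma^2P^0_{ij}/(1-P^0_{ij})$. Then
\[
\E_0R_n^2=\E\prod_{i<j}(1+\Gamma_{ij}\eta_i\eta_j)=\sum_Ha_H,\qquad
a_H=\prod_{ij\in H}\Gamma_{ij}\prod_i\E\eta_i^{\deg_H(i)},
\]
where $H$ runs over all edge sets. Each $a_H$ is nonnegative, since $\E\eta_i^j=(\E\xi_i^j)^2$. It is zero if $H$ has a node of degree one.

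Choose $t>1$ with $t^2\sigma_r^2\beta_1<1$. For large $n$, we have $\Gamma\le t\gamma^2P^0$ entrywise. Let $\zeta$ be a standard normal vector. Using $1+x\le e^x$ on factors that are positive for large $n$, we get
\begin{align*}
\sum_Ht^{|H|}a_H&\le\E\prod_{i<j}(1+t^2\gamma^2P^0_{ij}\eta_i\eta_j)\le\E\exp\big(t^2\gamma^2\eta^\top P^0\eta/2\big)\\
&=\E\exp\big(t\gamma\,\eta^\top(P^0)^{1/2}\zeta\big)\le\E\exp\big(\sigma_r^2t^2\gamma^2\zeta^\top P^0\zeta/2\big)\\
&=\prod_{j\le k}\big(1-\sigma_r^2t^2\gamma^2\lambda_j^0\big)^{-1/2}=O(1).
\end{align*}
So the graphs with more than $N$ edges contribute $O(t^{-N})$ to $\sum_Ha_H$.

Next put $x_i=\gamma^2P^0_{ii}$. Then $\Gamma_{ij}\le2\sqrt{x_ix_j}$ for large $n$, $\sum_ix_i=O(1)$ and $\max_ix_i\to0$. The copies of a fixed graph of minimum degree at least two contribute $O\big(\prod_w\sum_ix_i^{\deg(w)/2}\big)$, where $w$ runs over its vertices. This tends to zero if some degree exceeds two. The disjoint unions of cycles contribute at most
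\[
\exp\Big(\sum_{\ell\ge3}\frac{\tr\Gamma^\ell}{2\ell}\Big)\le e^{v_\infty+o(1)},
\]
because $\Gamma\le(1+o(1))\gamma^2P^0$ entrywise and $\beta_1<1$. Letting $N\to\infty$ gives $\limsup\E_0R_n^2\le e^{v_\infty}$.

Now fix $M$. Let $f(x)=\exp(x\sqrt{v_M}-v_M/2)$ and $f_L=\min(f,L)$. We have
\[
\E_0\big(R_n-f_L(T_n^*)\big)^2=\E_0R_n^2-2\E_1f_L(T_n^*)+\E_0f_L(T_n^*)^2 .
\]
For a standard normal variable $\zeta_1$, both $\E f(\zeta_1+\sqrt{v_M})$ and $\E f(\zeta_1)^2$ equal $e^{v_M}$. Part (i) therefore gives
\[
\limsup_{L\to\infty}\ \limsup_{n\to\infty}\ \E_0\big(R_n-f_L(T_n^*)\big)^2\le e^{v_\infty}-e^{v_M}.
\]
Let $\phi_n\in[0,1]$ be any test with $\limsup\E_0\phi_n\le\alpha$. Then
\[
\E_1\phi_n\le\E_0\big(f_L(T_n^*)-f(z_\alpha)\big)_++f(z_\alpha)\,\E_0\phi_n+\E_0\big|R_n-f_L(T_n^*)\big|.
\]
The first two terms have limit superior at most $\E[f(\zeta_1)1\{\zeta_1>z_\alpha\}]=\Phi(\sqrt{v_M}-z_\alpha)$. Hence
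\[
\limsup_n\E_1\phi_n\le\Phi(\sqrt{v_M}-z_\alpha)+\big(e^{v_\infty}-e^{v_M}\big)^{1/2}.
\]
Letting $M\to\infty$ completes the proof. \qed

\end{document}
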